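# Splitting a Large Graph into Spectral Copies of Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph signal sampling selects nodes that determine bandlimited signals. In graph machine learning, however, what is used is the subgraph that these nodes induce, and sampling theory says nothing about that subgraph. We prove that every graph with degrees in $[d_{\min},d_{\max}]$ can be partitioned into $k$ induced subgraphs, for any power of two $k$, each of which reproduces the whole graph with error $O\big(\sqrt{k\log(4d_{\max}/d_{\min})/d_{\min}}\big)$, provided this quantity is small. Each part is a stable sampling set. Its own normalized Laplacian, without reweighting, approximates every eigenvalue of the large graph and commutes approximately with restriction on bandlimited signals. No graph model is assumed, and the error does not depend on the number of nodes. For $d$-regular graphs on $n$ nodes, accuracy $\varepsilon$ is reached with parts of $O(n/(\varepsilon^2d))$ nodes and degree $O(\varepsilon^{-2})$. In the worst case, no graph reduction method can use fewer nodes. We derive guarantees for subsampled positional encodings and for transferring graph neural networks, and a spectrum-preserving paving theorem for symmetric matrices.

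## 1 Introduction

When a graph is too large to learn on, the simplest remedy is to keep some of its nodes and the edges between them. Models are trained and eigenvectors are computed on this induced subgraph, and the results are carried back. This paper determines how small the subgraph can be if it is to retain the spectral structure of the original graph.

**Sampling signals and sampling graphs.** Following Pesenson (2008), a node set is a *uniqueness set* if it determines every signal of a given bandwidth. Le, Ruiz and Jegelka (2024) extended this theory to graphons. They studied when Gaussian elimination produces consistent uniqueness sets, assuming that the graphon is a well-separated mixture. Their experiments then use the sampled nodes in two ways: to train graph neural networks (GNNs) on the induced subgraph, and to compute Laplacian positional encodings on it. Both uses rest on a solution to the following problem.

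**Problem 1.** *Given a graph $G$, find a small node set $U$ such that the induced subgraph $G[U]$ has nearly the same Laplacian eigenvalues as $G$, and its low-frequency eigenspaces are nearly the restrictions of those of $G$.*

**Current limitations.** Uniqueness does not solve Problem 1, since a uniqueness set may induce no edges at all. Random sampling solves it only with a logarithmic loss. Suppose $G$ consists of $n/(d+1)$ disjoint cliques, and keep each node with probability $1/k\le 1/2$. A given clique is missed with probability at least $4^{-(d+1)/k}$. A zero eigenvalue is therefore lost unless the sampled degree $d/k$ grows like $\log(n/d)$.

**Contributions.**

1. We solve Problem 1 with no graph model, separation condition or reweighting. The whole node set can be *partitioned* into solutions, with an error that is independent of $n$ (Thm. 1).
2. We show that the rate is optimal for regular graphs, even among methods that may output an arbitrary weighted graph. We also show that the dependence on the degree ratio cannot be removed (Prop. 2).
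3. We prove a version for arbitrary symmetric matrices, in which every diagonal block reproduces the entire spectrum (Thm. 4).
4. We obtain guarantees for both tasks considered by Le et al. (Cors. 7 and 8).

These are existence theorems. We do not give an efficient algorithm, and the constants are large.

### 1.1 Related Work

**Graph and graphon signal sampling.** Chen et al. (2015) and Anis et al. (2016) construct uniqueness sets on finite graphs. Le et al. (2024), Parada-Mayorga and Ribeiro (2024), and Führ and Ghandehari (2025) study sampling along sequences that converge to a graphon. These results concern the recovery of signals, and do not control the Laplacian of the induced subgraph.

**Random principal submatrices.** Rudelson and Vershynin (2007) and Tropp (2008) bound the norm of a random submatrix, with logarithmic factors. Bhattacharjee et al. (2024) approximate all eigenvalues. The result closest to ours is due to Swartworth and Woodruff (2025). For a symmetric $n\times n$ matrix with entries in $[-1,1]$, they show that a random principal submatrix of order $\tilde O(\varepsilon^{-2})$ gives all eigenvalues within $\varepsilon n$. We take from them the idea of embedding the eigenspaces above each level $\tau$ with distortion proportional to $1/\tau$. Ferber et al. (2025) show that random induced subgraphs of spectral expanders are expanders when the degrees are at least polylogarithmic.

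**Sparsification and paving.** Batson et al. (2012) remove the logarithm from spectral *edge* sparsification. The Kadison–Singer theorem of Marcus et al. (2015) yields unweighted edge partitions, and pavings that bound the *norm* of each diagonal block. See Kyng et al. (2020) for a variance form, and Jadbabaie et al. (2026) for polynomial-time algorithms. Our theorem is a counterpart for *nodes*, with two-sided control of every eigenvalue.

**Vector balancing.** Our proof uses the total variation criterion behind the recent proof of the Komlós conjecture (Guo, Fang and Lu, 2026), in the elementary form of Karingula and Lovett (2026). Fisher information bounds for matrix constraints are due to Akbas and Sra; see the account in Ercan (2026). The matrix-weighted Poincaré inequality that we use is of the kind proved by Cordero-Erausquin (2019). We claim no novelty for these ingredients, and our balancing tool (Thm. 5) may be implicit in this literature. We prove it in full, so no result here depends on those preprints.

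## 2 Preliminaries

### 2.1 Graph Signal Processing

**Setup.** Let $G=(V,E)$ be a simple graph on $n$ nodes, with neighborhoods $N(v)$ and degrees $1\le d_{\min}\le d(v)\le d_{\max}$. Its normalized adjacency matrix is $\bar A=D^{-1/2}AD^{-1/2}$. Its normalized Laplacian is $\bar L=I-\bar A$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Norms are Euclidean or operator norms unless marked otherwise. For every node $u$,
$$\|\bar Ae_u\|^2=\sum_{v\in N(u)}\frac1{d(u)d(v)}\le\frac1{d_{\min}}.\tag{1}$$

**Paley-Wiener spaces.** The space $PW_\lambda(G)$ is spanned by the eigenvectors of $\bar L$ with eigenvalue at most $\lambda$. For a symmetric matrix $M$ and $\tau>0$, let $\Pi_\tau(M)$ be the projection onto the eigenvectors whose eigenvalues have modulus at least $\tau$. Thus $PW_{1-\tau}(G)$ lies in the range of $\Pi_\tau(\bar A)$.

### 2.2 Comparing Graphs of Different Sizes

**Induced subgraphs.** For $U\subseteq V$, we write $M[U]$ for the principal submatrix of $M$. We write $d_U$, $\bar A_U$ and $\bar L_U$ for the degrees and normalized matrices of the graph $G[U]$. These matrices are normalized by the degrees $d_U$ of the subgraph. An isolated node gives a zero row of $\bar A_U$.

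**Spectral distance.** As for graphon operators, we list positive and negative eigenvalues separately and pad both lists with zeros. Let $\mu_j(M)$ be the $j$th largest positive eigenvalue of $M$, or $0$ if there are fewer than $j$. Define the pseudometric
$$\operatorname{dist}(M,M')=\max_{j\ge1}\max\big\{|\mu_j(M)-\mu_j(M')|,\ |\mu_j(-M)-\mu_j(-M')|\big\}.$$
For matrices of equal size, Weyl's inequality gives $\operatorname{dist}(M,M')\le\|M-M'\|$.

## 3 Sampling Theory for Induced Subgraphs

We strengthen the notion of a uniqueness set so that it also describes the sampled graph.

**Definition 1 (Spectral copy).** Let $U\subseteq V$, and let $Jx=\sqrt k\,x|_U$ be the rescaled restriction map. We call $G[U]$ an *$\varepsilon$-copy of $G$ at ratio $k$* if the following hold.

- **(S1) Degrees.** $\big|k|U|-n\big|\le\varepsilon n$, and $|k\,d_U(v)-d(v)|\le\varepsilon d(v)$ for all $v\in U$.
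- **(S2) Spectrum.** $\operatorname{dist}(\bar A_U,\bar A)\le\varepsilon$.
- **(S3) Signals.** For all $0\le\lambda<1-\varepsilon$ and all unit vectors $x\in PW_\lambda(G)$,
$$\big|\|Jx\|^2-1\big|\le\frac{\varepsilon}{1-\lambda},\qquad\|\bar L_UJx-J\bar Lx\|\le\frac{\varepsilon}{1-\lambda}.$$
- **(S4) Extension.** $\|\bar AJ^TJ\bar A-\bar A^2\|\le\varepsilon$.

The first inequality in (S3) makes $U$ a stable uniqueness set for all these bandwidths at once. The second says that sampling and applying the Laplacian almost commute. Condition (S4) lets us return from $U$ to $V$ by one round of aggregation.

For nonlinear models we also track given signals pointwise. We say that $U$ *preserves* $f:V\to[-1,1]$ with error $\varepsilon$ if
$$\Big|k\sum_{u\in Y\cap U}f(u)-\sum_{u\in Y}f(u)\Big|\le\varepsilon|Y|\quad\text{for }Y=V\text{ and for }Y=N(v),\ v\in U.\tag{2}$$
Condition (S1) is the case $f=1$.

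**Problem 2.** *For which $k$ and $\varepsilon$ can $G$ be partitioned into $k$ induced $\varepsilon$-copies?*

We answer this by repeated halving. Each split must balance every neighborhood. It must also balance a nested family of eigenspaces, each with a different accuracy. To avoid logarithmic losses, one choice of signs has to meet all these requirements.

## 4 Main Results

Throughout, $C$ is an absolute constant; $C=10^6$ suffices.

### 4.1 Partitions into spectral copies

**Theorem 1 (Spectral splitting).** *Let $G$ be a graph and $k$ a power of two. Let $\mathcal F$ be a set of $q$ signals $V\to[-1,1]$ containing the constant signal $1$. Suppose that*
$$\varepsilon:=C\sqrt{\frac{k\,\ln(4q\,d_{\max}/d_{\min})}{d_{\min}}}<1.$$
*Then there is a partition $V=U_1\cup\dots\cup U_k$ such that every $G[U_i]$ is an $\varepsilon$-copy of $G$ at ratio $k$. Moreover, every $U_i$ preserves all signals in $\mathcal F$ with error $\varepsilon$.*

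The proof is in App. C. Taking $q=1$, a $d$-regular graph splits into $\varepsilon$-copies with $O(n/(\varepsilon^2d))$ nodes each.

For dense graphs with $d_{\min}\ge\alpha n$, the copies have $O(\varepsilon^{-2}\alpha^{-1}\ln(4/\alpha))$ nodes. Their size therefore stays bounded along any sequence of such graphs, in particular along one that converges to a graphon. The graphs need not be sampled from the graphon, and the graphon needs no mixture structure.

The next result, proved in App. D, shows the limits of what is possible.

**Proposition 2 (Optimality).**

*(a) Let $k\ge2$ be a power of two, $p\equiv1\pmod4$ a prime, and $r\ge1$ an integer. There is a graph on $n=rpk/2$ nodes, regular of degree $d=k(p-1)/4$, such that every symmetric matrix $M$ of order less than $2n/k$ satisfies*
$$\operatorname{dist}(M,\bar A)\ge0.3\sqrt{k/d}.$$

*(b) There are graphs with arbitrarily large $d_{\min}$, and with $\ln(d_{\max}/d_{\min})=O(d_{\min})$, in which every partition into two sets has a part $U$ with $\operatorname{dist}(\bar A_U,\bar A)\ge1/4$.*

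Part (a) applies equally to coarsened, reweighted and synthetic graphs. In the worst case, none of them improves on plain induced subgraphs by more than a constant factor.

Thm. 1 also has a purely combinatorial consequence, which follows from (S1) and (S2).

**Corollary 3 (Splitting expanders).** *Let $G$ be $d$-regular, and suppose that all eigenvalues of $\bar A$ except the largest have modulus at most $\mu$. Let $d'=d/k$ exceed an absolute constant, where $k$ is a power of two. Then $G$ splits into $k$ induced subgraphs with degrees $d'\pm O(\sqrt{d'})$, whose nontrivial normalized eigenvalues have modulus at most $\mu+O(1/\sqrt{d'})$.*

For example, every Ramanujan graph of large degree splits into induced expanders of bounded degree, each within a constant factor of the Ramanujan bound.

If the blocks are not renormalized by their own degrees, no hypothesis is needed.

**Theorem 4 (Spectrum-preserving paving).** *Let $M$ be a real symmetric matrix whose columns have norm at most $\rho$ and whose entries have modulus at most $a$. For every power of two $k$, there is a partition of the indices into $k$ possibly empty sets $U_i$ with*
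$$\operatorname{dist}\big(M[U_i],\,M/k\big)\le C\big(\rho/\sqrt k+a\big)\qquad\text{for all }i.$$

For the adjacency matrix of any graph, the error is $O(\sqrt{d_{\max}/k}+1)$. For an $n\times n$ matrix with entries in $[-1,1]$, we obtain a principal submatrix of order $O(\varepsilon^{-2})$ whose rescaled eigenvalues are all within $\varepsilon n$ of those of $M$. The proof is in App. C.

### 4.2 Simultaneous balancing and eigenvalue stability

Two tools drive the proofs. The first finds one signing for many matrix and scalar constraints.

**Theorem 5 (Simultaneous balancing).** *Let $U$ be a finite set. For finitely many indices $j$, let $a_{u,j}\in\mathbb R^{m_j}$, $u\in U$, satisfy*
$$\Big\|\sum_u\|a_{u,j}\|^2a_{u,j}a_{u,j}^T\Big\|\le1\ \text{ for all }j,\qquad\sum_j\|a_{u,j}\|^4\le1\ \text{ for all }u.$$
*Let $b_i\in\mathbb R^U$ be finitely many vectors with $\|b_i\|\le1$ and $\sum_ib_i(u)^2\le L$ for all $u$, where $L\ge e$. Then there is $\sigma\in\{\pm1\}^U$ such that, for all $i$ and $j$,*
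$$\Big\|\sum_u\sigma_ua_{u,j}a_{u,j}^T\Big\|\le100,\qquad|\langle b_i,\sigma\rangle|\le100\sqrt{\ln L}.$$

The second converts balanced eigenspaces into control of all eigenvalues. It is a version of the argument of Swartworth and Woodruff (2025) for a single split.

**Lemma 6 (Eigenvalue stability).** *Let $M$ be symmetric and indexed by $U$. Let $\sigma\in\{\pm1\}^U$, $X=\operatorname{diag}(\sigma)$ and $U_\pm=\{u:\sigma_u=\pm1\}$. If*
$$\|\Pi_\tau(M)X\Pi_\tau(M)\|\le\eta/\tau\qquad\text{for all }\tau>0,$$
*then $\operatorname{dist}(2M[U_\pm],M)\le8\eta$.*

These are proved in Apps. A and B.

## 5 Construction

The partition in Thm. 1 is built as follows.

1. Fix a cutoff $\theta$ of order $\sqrt{k/d_{\min}}$. Let $H$ be the part of $\bar A$ with eigenvalues of modulus below $\theta$. Start from the single part $V$.
2. For each current part $U$, use Thm. 5 to choose signs that balance the neighborhood sums, the spectral subspaces of $\bar A$ above $\theta$, and the spectral subspaces of $\bar A[U]$ and $H[U]$.
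3. Split each part according to its signs, and repeat until there are $k$ parts.

**Error analysis.** The error at depth $t$ is proportional to $\sqrt{2^t/d_{\min}}$, so the last split dominates the total. Tracking $H[U]$ prevents the many small eigenvalues of $\bar A$ from being amplified by sampling. This is what gives the second inequality in (S3).

**Computation.** Given a signing, the conditions of step 2 can be checked by eigenvalue computations. Our proof that a good signing exists is not efficient, and we leave a polynomial-time construction open.

## 6 Applications

We return to the two tasks of Le et al. (2024). The proofs are in App. E.

**Transferability.** Consider a GNN with mean aggregation,
$$h^{l+1}(v)=F_l\Big(h^l(v),\ \frac1{d(v)}\sum_{u\in N(v)}h^l(u)\Big),\qquad0\le l<T,$$
where each $F_l$ is $\kappa$-Lipschitz in the maximum norm.

**Corollary 7.** *Let $U$ be a part from Thm. 1. Suppose that every channel of $h^0,\dots,h^{T-1}$, computed on $G$, is uniformly within $\varepsilon$ of a signal in $\mathcal F$. Run the same network on $G[U]$ with input $h^0|_U$. At every node of $U$, its output differs from $h^T$ by at most $4\varepsilon(\kappa+\dots+\kappa^T)$ in the maximum norm.*

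One may take $\mathcal F$ to be a net for the channels of an entire model class. The guarantee then holds for all weights in the class, including those found by training on $G[U]$. Only the logarithm of the size of the net enters $\varepsilon$.

**Positional encodings.** Let $\Phi$ and $\Phi_U$ hold the first $K$ orthonormal eigenvectors of $\bar L$ and $\bar L_U$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$.

**Corollary 8.** *Let $G[U]$ be an $\varepsilon$-copy. Suppose that $g:=\min(\lambda_{K+1},1)-\lambda_K>0$ and $\beta:=\varepsilon/(g(1-\lambda_K))\le1/4$. Then there is an orthogonal $K\times K$ matrix $O$ with*
$$\|\Phi_UO-J\Phi\|\le4\beta,\qquad\|\bar AJ^T\Phi_UO-\Phi(I-\Lambda)\|\le7\beta.$$

Up to scale, $J^T\Phi_U$ is the zero-padded encoding used by Le et al. The second bound shows that one further multiplication by $\bar A$ approximates the encoding of the full graph, with the $j$th eigenvector scaled by $1-\lambda_j$.

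Both applications require a large minimum degree, so they do not cover very sparse graphs such as citation networks. By Prop. 2(a), no general guarantee of the form (S2) is possible once $k$ is comparable to the degree.

## A Simultaneous Balancing

We construct a probability density that is supported where the constraints hold and changes little under coordinate shifts. We use two classical facts, both found in Brascamp and Lieb (1976).

- *Prékopa's theorem.* Marginals of log-concave functions are log-concave.
- *The Brascamp–Lieb inequality.* For a probability density proportional to $e^{-\Psi}$ on a convex domain, with $\nabla^2\Psi\succ0$, every smooth $r$ of finite variance satisfies $\operatorname{Var}r\le\mathbb E\langle(\nabla^2\Psi)^{-1}\nabla r,\nabla r\rangle$.

### A.1 From densities to signs

The following lemma and its proof are those of Karingula and Lovett, after Guo, Fang and Lu. We view $\mathbb R^d\times\{0,1\}^j$ as a subset of $\mathbb R^{d+j}$, with Lebesgue times counting measure. Vectors in $\mathbb R^d$ translate the first factor.

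**Lemma 9.** *Let $P$ be a continuous probability density on $\mathbb R^d\times\{0,1\}^j$ with finite mean $\bar P$. Let $w_1,\dots,w_m\in\mathbb R^d$ satisfy $\|P(\cdot+6w_i)-P\|_{L^1}\le2/3$. Then there are signs $\sigma_i$ with*
$$\bar P+\sum_i\sigma_iw_i\in\operatorname{conv}\{P>0\}.$$

*Proof.* We induct on $m$, for all $j$ at once. For $m=0$, the mean of a distribution in finite dimension lies in the convex hull of any set of full measure.

For $m\ge1$, put $w=3w_m$ and define a probability density with one more binary coordinate:
$$P'(y,0)=\tfrac12\max\{P(y+w),P(y-w)\},\qquad P'(y,1)=\tfrac12\min\{P(y+w),P(y-w)\}.$$
Its mean is $(\bar P,b)$, where
$$b=\tfrac12\big(1-\tfrac12\|P(\cdot+2w)-P\|_{L^1}\big)\ge\tfrac13.$$
Sorting a pair of numbers is a contraction in $\ell^1$. Hence $P'$ satisfies the hypothesis for $w_1,\dots,w_{m-1}$. By induction there are signs such that, with $z=\bar P+\sum_{i<m}\sigma_iw_i$, the point $(z,b)$ is a convex combination of points $(y,c)$ with $P'(y,c)>0$. The points with $c=1$ have total weight $b$.

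If $c=0$, then one of $y\pm w$ lies in $\{P>0\}$; move $y$ there. These moves shift $z$ by $tw$, for some $|t|\le1-b\le2/3$. If $c=1$, then $y+sw\in\operatorname{conv}\{P>0\}$ for all $|s|\le1$. Consequently
$$z+(t+bs)w\in\operatorname{conv}\{P>0\}\qquad\text{for all }|s|\le1.$$
Choose a sign $\sigma_m$ with $\sigma_mt\ge0$. Then $|t-\sigma_m/3|\le1/3\le b$, so some admissible $s$ gives the point $z+\sigma_mw_m$. ∎

### A.2 A density for the matrix constraints

For a density $p$ on $\mathbb R^U$, write $\mathcal I_u(p)=\int_{p>0}(\partial_up)^2/p$. Suppose that $p\propto e^{-\Psi}$ on a convex support, and that $\partial_up$ tends to zero at both ends of every chord in direction $e_u$. Integrating $\partial_u^2p=((\partial_u\Psi)^2-\partial_u^2\Psi)p$ along these chords gives
$$\mathcal I_u(p)=\mathbb E\,\partial_u^2\Psi.\tag{3}$$

With the data of Thm. 5, define the block-diagonal matrices
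$$A_u=\tfrac13\bigoplus_ja_{u,j}a_{u,j}^T,\qquad M(y)=\sum_uy_uA_u.$$
Then $\|\sum_uA_u^2\|\le1/9$.

**Lemma 10.** *There is an even $C^1$ density $p$ with finite mean such that $\{p>0\}=\{y:\|M(y)\|<1\}$ and $\mathcal I_u(p)\le5$ for all $u$.*

*Proof.* On $\{\|M(y)\|<1\}$, let $p\propto e^{-\Psi}$ with
$$\Psi(y)=\tfrac12\|y\|^2-2\ln\det(I-M(y)^2).$$
This is a Gaussian times the square of a polynomial that vanishes on the boundary. Its extension by zero is therefore $C^1$, and (3) applies. With $R=(I-M)^{-1}$ and $R'=(I+M)^{-1}$,
$$\Psi_{uv}:=\partial_u\partial_v\Psi=\delta_{uv}+2\operatorname{tr}(RA_uRA_v)+2\operatorname{tr}(R'A_uR'A_v).\tag{4}$$
For $s>0$, the set $\Omega_s=\{\Psi\le s\}$ is compact, convex and symmetric, with smooth boundary. Let $\mathbb E_s$ denote expectation under $p$ conditioned on $\Omega_s$.

**Step 1: A Poincaré inequality with matrix weight.** For vector-valued functions, put $\langle f,h\rangle_R=\mathbb E_s[f^TRh]$. We claim that
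$$\min_{c\text{ constant}}\|f-c\|_R^2\le\sum_u\|\partial_uf\|_R^2.\tag{5}$$
Since $\partial_uR=RA_uR$, the formal adjoint of $\partial_u$ is $\partial_u^*=-\partial_u+\partial_u\Psi-A_uR$. Thus
$$\partial_v\partial_u^*=\partial_u^*\partial_v+\Psi_{uv}-A_uRA_vR.$$
Consider $\sum_u\partial_u^*\partial_u$ on $\Omega_s$ with Neumann boundary conditions. Its coefficients are smooth and its principal part is the scalar Laplacian. It therefore has discrete spectrum, and its eigenfunctions are smooth up to the boundary. Its kernel consists of the constants. To prove (5), it suffices to show that every positive eigenvalue $\omega$ is at least $1$.

Let $f$ be an eigenfunction for $\omega$, and write $f_u=\partial_uf$. Differentiate the eigenvalue equation in direction $v$, pair with $f_v$, sum over $v$, and integrate by parts. This gives
$$\omega\sum_v\|f_v\|_R^2=\sum_{u,v}\|\partial_uf_v\|_R^2+\mathcal B+\mathbb E_s\sum_{u,v}\big(\Psi_{uv}\,f_v^TRf_u-f_v^TRA_uRA_vRf_u\big).\tag{6}$$
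Here $\mathcal B$ is the boundary integral, against a positive weight, of $-\sum_v\nabla^2f(\nu,e_v)^TRf_v$, where $\nu$ is the outer normal.

Differentiate the condition $\partial_\nu f=0$ tangentially. In an orthonormal tangent frame, the boundary integrand becomes $\sum_{i,j}\mathrm{II}_{ij}(\partial_if)^TR\,\partial_jf$. The second fundamental form $\mathrm{II}$ is positive semidefinite by convexity, so $\mathcal B\ge0$.

For the last term of (6), put $\alpha_u=R^{1/2}A_uR^{1/2}$ and $\phi_u=R^{1/2}f_u$. Define $Z_{abc}=\sum_u(\alpha_u)_{ab}(\phi_u)_c$. By Cauchy–Schwarz,
$$\sum_{u,v}\phi_v^T\alpha_u\alpha_v\phi_u=\sum_{a,b,c}Z_{abc}Z_{cba}\le\sum_{a,b,c}Z_{abc}^2=\sum_{u,v}\operatorname{tr}(\alpha_u\alpha_v)\langle\phi_u,\phi_v\rangle.$$
The subtracted term in (6) is thus absorbed by the second term of (4). The third term of (4) is a positive semidefinite matrix in $(u,v)$, so its contribution is nonnegative. The right side of (6) is therefore at least $\sum_u\|f_u\|_R^2$. Hence $\omega\ge1$.

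**Step 2: The mean of $R$.** Let $\Gamma_s=\mathbb E_sR$ and $g_s=\|\Gamma_s\|$. Let $z$ be a unit eigenvector of $\Gamma_s$ for $g_s$. Apply (5) to $f=(I-M)z$. We have $Rf=z$, $f_u=-A_uz$ and, by symmetry, $\mathbb E_sM=0$. Hence
$$1-\frac1{g_s}=\min_c\big(1-2\langle z,c\rangle+c^T\Gamma_sc\big)\le\sum_uz^TA_u\Gamma_sA_uz\le\frac{g_s}9.$$
This excludes $g_s=2$. The function $s\mapsto g_s$ is continuous and tends to $1$ as $s\downarrow0$. So $g_s<2$ for all $s$.

**Step 3: Second moments.** Fix a vector $a$ and let $r=a^TRa$. By (4), for every direction $w$,
$$|\partial_wr|=|a^TRM(w)Ra|\le r\,\|R^{1/2}M(w)R^{1/2}\|_F\le r\sqrt{w^T\nabla^2\Psi\,w/2}.$$
The Brascamp–Lieb inequality on $\Omega_s$ gives $\operatorname{Var}_sr\le\frac12\mathbb E_sr^2$. Therefore
$$\mathbb E_sr^2\le2(\mathbb E_sr)^2\le8\|a\|^4.$$
By monotone convergence, the same bound holds under $p$. By symmetry, it also holds with $R'$ in place of $R$.

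Regard each $a_{u,j}$ as a vector supported on block $j$. Since $R$ is block diagonal, $\operatorname{tr}(RA_uRA_u)=\frac19\sum_j(a_{u,j}^TRa_{u,j})^2$. Equations (3) and (4) now yield
$$\mathcal I_u(p)\le1+\frac{32}9\sum_j\|a_{u,j}\|^4\le5.\qquad∎$$

### A.3 A density for the scalar constraints

**Lemma 11.** *Let $\xi=\sqrt{1+2\ln(8L)}$. There is an even $C^1$ density $p'$ with finite mean such that $\{p'>0\}=\{y:|\langle b_i,y\rangle|<\xi+1\text{ for all }i\}$ and $\mathcal I_u(p')\le2$ for all $u$.*

*Proof.* Discard any $b_i$ that are zero. Define
$$\chi(s)=\big(1-(|s|-\xi)_+^2\big)_+^2,\qquad\psi=-\ln\chi,\qquad p'(y)\propto e^{-\|y\|^2/2}\prod_i\chi(\langle b_i,y\rangle).$$
The function $\chi$ is even and log-concave, with Lipschitz derivative, so (3) applies. We have $\psi''=0$ for $|s|<\xi$. For $w=|s|-\xi\in(0,1)$, we have $\psi''\chi=4(1+w^2)\le8$.

By Prékopa's theorem and $\|b_i\|\le1$, the density of $\langle b_i,y\rangle$ has the form $\chi(s)e^{-s^2/2}h(s)$ with $h$ even and log-concave. In particular, $h$ is nonincreasing on $[0,\infty)$. Integrating over $[-1,1]$ shows that $2e^{-1/2}h(\xi)\le1$. Hence
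$$\mathbb E\,\psi''(\langle b_i,y\rangle)\le16e^{-\xi^2/2}h(\xi)\le8e^{(1-\xi^2)/2}=1/L.$$
By (3), $\mathcal I_u(p')\le1+\sum_ib_i(u)^2/L\le2$. ∎

### A.4 Proof of Theorem 5

Let $P(y,y')=p(y)p'(y')$ and $w_u=(e_u,e_u)/24$. Under $P$, the variables $\partial_u\ln p(y)$ and $\partial_u\ln p'(y')$ are independent and centered. By Cauchy–Schwarz,
$$\|P(\cdot+6w_u)-P\|_{L^1}\le\tfrac14\|\partial_{(e_u,e_u)}P\|_{L^1}\le\tfrac14\sqrt{\mathcal I_u(p)+\mathcal I_u(p')}\le\tfrac{\sqrt7}4<\tfrac23.$$
The mean of $P$ is zero, and $\{P>0\}$ is convex. Lemma 9 therefore gives signs with $p(\sigma/24)>0$ and $p'(\sigma/24)>0$.

The first condition bounds every matrix sum by $72$. The second gives $|\langle b_i,\sigma\rangle|\le24(\xi+1)\le100\sqrt{\ln L}$, since $L\ge e$. ∎

## B One Halving Step

### B.1 Proof of Lemma 6

Write $\Pi_\tau=\Pi_\tau(M)$, $W=I+X$ and $M'=W^{1/2}MW^{1/2}$. Then $M'=2M[U_+]\oplus0$. The hypothesis is unchanged if we replace $M$ by $-M$ or $X$ by $-X$. It therefore suffices to compare $\mu:=\mu_j(M)$ with $\mu_j(M')$.

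**Step 1: Leakage into smaller eigenvalues.** Let $f$ be a unit vector in the range of $\Pi_\tau$, and put $h=(I-\Pi_\tau)Xf$. For $s\le\tau$ we have $\Pi_sh=(\Pi_s-\Pi_\tau)X\Pi_sf$, so $\|\Pi_sh\|\le\min(1,\eta/s)$. Thus
$$\langle h,|M|h\rangle=\int_0^\tau\|\Pi_sh\|^2\,ds\le2\eta.$$
Equivalently,
$$\big\||M|^{1/2}(I-\Pi_\tau)X\Pi_\tau\big\|^2\le2\eta.\tag{7}$$

**Step 2: Upper bound.** If $\mu=0$, then $M$ has fewer than $j$ positive eigenvalues, and so does $M'$. Otherwise, let $B$ be the part of $M$ with eigenvalues in $(0,\mu]$. Then $M-B$ has fewer than $j$ positive eigenvalues, so
$$\mu_j(M')\le\|W^{1/2}BW^{1/2}\|=\|B^{1/2}WB^{1/2}\|.$$
Write $z=z_1+z_2$ with $z_1=\Pi_{\mu/4}z$. We bound the $z_1$ term by the hypothesis, the cross term by (7), and the $z_2$ term by $\|W\|\le2$:
$$\begin{aligned}z^TB^{1/2}WB^{1/2}z&\le(\mu+4\eta)\|z_1\|^2+2\sqrt{2\eta\mu}\,\|z_1\|\|z_2\|+\tfrac\mu2\|z_2\|^2\\&\le(\mu+8\eta)\|z_1\|^2+\mu\|z_2\|^2.\end{aligned}$$
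Hence $\mu_j(M')\le\mu+8\eta$.

**Step 3: Lower bound.** We may assume $\mu>5\eta$. On the range of $\Pi_\mu$, the operator $T=\Pi_\mu W\Pi_\mu$ satisfies $T\succeq(1-\eta/\mu)I\succeq I/2$. Consider the vectors $f$ in this range for which $Tf$ lies in the span of the eigenvectors of $M$ with eigenvalue at least $\mu$. They form a space of dimension at least $j$.

For such an $f$, let $z=W^{1/2}f$. Then $\|z\|^2=\langle f,Tf\rangle\ge\|f\|^2/2$. Also $Wf=Tf+(I-\Pi_\mu)Xf$. By (7),
$$z^TM'z=\langle Wf,MWf\rangle\ge\mu\|Tf\|^2-2\eta\|f\|^2\ge(\mu-\eta)\|z\|^2-4\eta\|z\|^2.$$
The map $f\mapsto z$ is injective, so $\mu_j(M')\ge\mu-5\eta$. ∎

### B.2 Balancing all scales at once

For $\gamma>0$, a *$\gamma$-ladder* is a family of matrices $T_\tau$ with columns indexed by $U$, where $\tau\ge\gamma$ ranges over finitely many integer powers of two, such that
$$\|T_\tau\|^2\le2,\qquad\|T_\tau e_u\|\le\gamma/\tau\quad\text{for all }u.$$
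Suppose that $M$ is symmetric with columns of norm at most $\gamma$. Then $\|\Pi_\tau(M)e_u\|\le\|Me_u\|/\tau\le\gamma/\tau$. So the nonzero projections $\Pi_\tau(M)$, for powers of two $\tau\ge\gamma$, form a $\gamma$-ladder. We call it the *ladder of $M$*.

**Lemma 12.** *Given at most three $\gamma$-ladders, and vectors $b_i$ as in Thm. 5, there is a signing $\sigma$ such that, with $X=\operatorname{diag}(\sigma)$,*
$$\|T_\tau XT_\tau^T\|\le200\gamma/\tau,\qquad|\langle b_i,\sigma\rangle|\le100\sqrt{\ln L}$$
*for all the given $T_\tau$ and $b_i$. If the ladder of $M$ is among them, then $\operatorname{dist}(2M[U_\pm],M)\le3200\gamma$.*

*Proof.* For each $T_\tau$, take the block $a_u=\sqrt{\tau/(2\gamma)}\,T_\tau e_u$. Then $\|a_u\|^2\le\gamma/(2\tau)$, and so
$$\sum_u\|a_u\|^2a_ua_u^T\preceq\tfrac14T_\tau T_\tau^T\preceq I.$$
For fixed $u$, the s, of $\|a_u\|^4$ over all blocks, that is, their total, is at most $3\cdot\frac14\sum_{i\ge0}4^{-i}=1$. Thm. 5 gives the first claim.

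For any $\tau\ge2\gamma$, rounding $\tau$ down to a power of two gives $\|\Pi_\tau(M)X\Pi_\tau(M)\|\le400\gamma/\tau$. For $\tau<2\gamma$ this bound is trivial. Now apply Lemma 6 with $\eta=400\gamma$. ∎

## C Proofs of the Partition Theorems

### C.1 Proof of Theorem 1

Put
$$L=4q\,d_{\max}/d_{\min},\qquad\ell=\ln L\ge1,\qquad\gamma_t=3\sqrt{2^t/d_{\min}},\qquad\gamma=3\sqrt{k/d_{\min}}.$$
Let $\theta$ be the power of two in $[500\gamma,1000\gamma)$, and let $\zeta=110\gamma\sqrt\ell$. By the choice of $C$, both $\theta$ and $\zeta$ are at most $\varepsilon/2<1/2$. Define, by functional calculus,
$$\Pi=\Pi_\theta(\bar A),\qquad H=\bar A(I-\Pi),\qquad Q_\tau=\min\{1,|\bar A|/\tau\}.$$
Thus $\|H\|\le\theta$, and $Q_\tau$ acts as the identity on the range of $\Pi_\tau(\bar A)$.

For a part $U$ at depth $t$, set
$$J_Ux=2^{t/2}x|_U,\qquad S_U=J_U^TJ_U,\qquad B_U=J_U\bar AJ_U^T,\qquad H_U=J_UHJ_U^T.$$
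We maintain three invariants.

- **(I1)** Every $f\in\mathcal F$ satisfies (2) with ratio $2^t$ and error $110\gamma_t\sqrt\ell$.
- **(I2)** $\|Q_\tau(S_U-I)Q_\tau\|\le500\gamma_t/\tau$ for all powers of two $\tau\in[\theta,1]$.
- **(I3)** Both $\operatorname{dist}(B_U,\bar A)$ and $\operatorname{dist}(H_U,H)$ are at most $8000\gamma_t$.

They hold for $U=V$ and $t=0$. Suppose that they hold for $U$ at depth $t$, where $2^t<k$.

**Step 1: Three ladders.** By (I1) with $f=1$, for all $v\in U$,
$$\tfrac12d(v)\le2^td_U(v)\le\tfrac32d(v),\qquad\tfrac12n\le2^t|U|\le\tfrac32n.\tag{8}$$
By (I2) and $\theta\ge500\gamma_t$, we have $\|Q_\tau J_U^T\|^2\le2$. By (1), the columns of $Q_\tau J_U^T$ have norm at most $\sqrt{2^t/d_{\min}}/\tau$. These matrices, for powers of two $\tau\in[\theta,1]$, therefore form a $\gamma_t$-ladder.

By (8), for $u\in U$,
$$\|B_Ue_u\|^2\le\frac{4^td_U(u)}{d(u)\,d_{\min}}\le\frac32\cdot\frac{2^t}{d_{\min}}.$$
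Since $\Pi=Q_\theta\Pi$, we have $\|J_U\Pi\|\le\sqrt2$. Using (1) again,
$$\|(B_U-H_U)e_u\|=2^{t/2}\|J_U\Pi\bar Ae_u\|\le\sqrt2\,\sqrt{2^t/d_{\min}}.$$
As $\sqrt{3/2}+\sqrt2<3$, both $B_U$ and $H_U$ have columns of norm at most $\gamma_t$. Their ladders are the other two.

**Step 2: Scalar constraints.** For $f\in\mathcal F$, and for $Y=V$ or $Y=N(v)$ with $v\in U$, define $b_{f,Y}\in\mathbb R^U$ by
$$b_{f,Y}=f\,\mathbf 1_{Y\cap U}\big/\sqrt{|Y\cap U|}.$$
These vectors have norm at most $1$. By (8), for $u\in U$,
$$\sum_{f,Y}b_{f,Y}(u)^2\le q\Big(1+\sum_{v\in N(u)\cap U}\frac1{d_U(v)}\Big)\le q\Big(1+\frac{3d_{\max}}{d_{\min}}\Big)\le L.$$

**Step 3: The split.** Apply Lemma 12 to these ladders and vectors. The two halves satisfy
$$S_{U_\pm}=S_U\pm J_U^TXJ_U,\qquad B_{U_\pm}=2B_U[U_\pm],\qquad H_{U_\pm}=2H_U[U_\pm].$$
The error in (I2) increases by at most $200\gamma_t/\tau$. The errors in (I3) increase by at most $3200\gamma_t$. Since $|Y|\ge d_{\min}$, the left side of (2) increases by at most
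$$2^t\Big|\sum_{u\in Y\cap U}\sigma_uf(u)\Big|\le100\sqrt\ell\,\sqrt{\tfrac32\,2^t|Y|}\le41\gamma_t\sqrt\ell\,|Y|.$$
Each increment is at most $\sqrt2-1$ times the corresponding bound at depth $t$. Because $\gamma_{t+1}=\sqrt2\gamma_t$, all the invariants hold for both halves.

**Step 4: Degrees, spectrum and extension.** Let $U$ be a final part, so that $2^t=k$, and write $J=J_U$ and $S=S_U$. Invariant (I1) gives (S1) and the preservation of $\mathcal F$.

We have $B_U=\Delta^{1/2}\bar A_U\Delta^{1/2}$, where $\Delta=\operatorname{diag}(k\,d_U(v)/d(v))$ satisfies $\|\Delta-I\|\le\zeta$. Since $\|\bar A_U\|\le1$,
$$\|B_U-\bar A_U\|\le3\zeta.\tag{9}$$
Together with (I3), this gives $\operatorname{dist}(\bar A_U,\bar A)\le8000\gamma+3\zeta\le\varepsilon$, which is (S2).

Since $Q_1=|\bar A|$, invariant (I2) gives
$$\|\bar A(S-I)\bar A\|\le500\gamma,\tag{10}$$
which implies (S4).

**Step 5: Bandlimited signals.** Let $\tau=1-\lambda>\varepsilon\ge2\theta$, and let $x\in PW_\lambda(G)$ be a unit vector. Apply (I2) at the power of two in $(\tau/2,\tau]$. This gives
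$$\big|\|Jx\|^2-1\big|\le1000\gamma/\tau\le\varepsilon/\tau,$$
the first inequality in (S3). In particular, $\|Jx\|\le\sqrt2$.

We can write $x=\bar Ay$ with $\|y\|\le1/\tau$. By (10), $\|\bar A(S-I)x\|\le500\gamma/\tau$. Since $Hx=0$,
$$B_UJx-J\bar Ax=J\bar A(S-I)x=J\Pi\,\bar A(S-I)x+H_UJx.$$
As before, (I2) gives $\|J\Pi\|\le\sqrt2$. Invariant (I3) gives $\|H_U\|\le\theta+8000\gamma\le9000\gamma$. Combining these bounds with (9),
$$\|\bar L_UJx-J\bar Lx\|\le\sqrt2\Big(\frac{500\gamma}\tau+9000\gamma+3\zeta\Big)\le\frac\varepsilon\tau.$$
This is the second inequality in (S3). ∎

### C.2 Proof of Theorem 4

We may assume $M\ne0$. Define $\rho_0=\rho$ and $\rho_{t+1}=\rho_t/\sqrt2+36a$, so that
$$\rho_t\le2^{-t/2}\rho+123a.$$
Suppose that a block $M[U]$ at depth $t$ has columns of norm at most $\rho_t$. For $u,v\in U$, put $b_v(u)=M_{uv}^2/(a\rho_t)$. Then $\|b_v\|\le1$ and, by symmetry, $\sum_vb_v(u)^2\le1$.

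Apply Lemma 12 to these vectors and to the ladder of $M[U]$, with $\gamma=\rho_t$ and $L=e$. The columns of $M[U_\pm]$ then have squared norm at most
$$\rho_t^2/2+50a\rho_t\le\rho_{t+1}^2,$$
and $\operatorname{dist}(2M[U_\pm],M[U])\le3200\rho_t$. For each final part $U$, the triangle inequality gives
$$\operatorname{dist}(kM[U],M)\le3200\sum_{t<\log_2k}2^t\rho_t\le3200\big(3\rho\sqrt k+123ak\big).$$
Dividing by $k$ proves the theorem. ∎

## D Lower Bounds

**Proof of Proposition 2(a).** The Paley graph on $p$ nodes has degree $(p-1)/2$. Its normalized eigenvalues are $1$, $1/(\sqrt p+1)$ and $-1/(\sqrt p-1)$. Replace each node by $k/2$ nonadjacent twins, and take $r$ disjoint copies of the result.

This graph has the stated order and degree. Its matrix $\bar A$ has exactly $rp=2n/k$ nonzero eigenvalues. As $p\ge5$, each has modulus at least
$$\frac1{\sqrt p+1}\ge\frac{0.6}{\sqrt{p-1}}=0.3\sqrt{k/d}.$$
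A matrix of smaller order has fewer positive eigenvalues or fewer negative eigenvalues. One of the nonzero eigenvalues of $\bar A$ is therefore compared with $0$. ∎

**Proof of Proposition 2(b).** Let $s\ge5$, and let $Z$ be an independent set of $2s$ nodes. For every $s$-element subset $T\subset Z$, add $s+2$ new cliques of size $s+1$ and join each completely to $T$. Let $m$ be the total number of cliques. Then $d_{\min}=2s$ and $d_{\max}=e^{O(s)}$.

The block of $\bar A$ on $V\setminus Z$ has largest eigenvalue $1/2$, with multiplicity $m$. By interlacing, $\mu_m(\bar A)\ge1/2$.

Let $B$ be the block of $\bar A$ with rows in $V\setminus Z$ and columns in $Z$. The matrix $B^TB$ has diagonal entries $1/(2s)$ and off-diagonal entries $(s-1)/(2s(2s-1))$. Its second eigenvalue is therefore $1/(4s-2)$. By Weyl's inequality,
$$\mu_2(\bar A)\le\tfrac12+(4s-2)^{-1/2}\le\tfrac34.$$

In any partition into two sets, some part $U$ has $|U\cap Z|\le s$. It is then disjoint from some $T$. Call a clique *present* if at least two of its nodes lie in $U$.

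If two of the cliques attached to $T$ are present, they give two components of $G[U]$. Then $\mu_2(\bar A_U)=1$.

Otherwise, at most $m-s-1$ cliques are present. Each contributes one positive eigenvalue to the block of $\bar A_U$ on $U\setminus Z$. Adding the nodes of $U\cap Z$ creates at most $s$ more, so $\mu_m(\bar A_U)=0$.

In both cases the spectral distance is at least $1/4$. ∎

## E Proofs for Section 6

**Proof of Corollary 7.** Fix $v\in U$ and $f\in\mathcal F$. Applying (2) to $f$ and to $1$ shows that the averages of $f$ over $N(v)$ and over $N(v)\cap U$ differ by at most $2\varepsilon$. For a channel of $h^l$, they therefore differ by at most $4\varepsilon$.

Let $e_l$ be the largest difference on $U$ between the two runs of the network at layer $l$. Then $e_0=0$ and $e_{l+1}\le\kappa(e_l+4\varepsilon)$. Iterating gives the claim. ∎

**Proof of Corollary 8.** Put $\tau=1-\lambda_K$. By (S3),
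$$\|(J\Phi)^TJ\Phi-I\|\le\varepsilon/\tau\le\beta,\qquad\|\bar L_UJ\Phi-J\Phi\Lambda\|\le\varepsilon/\tau.$$
The first bound shows that $|U|\ge K$. By (S2), every eigenvalue of $\bar L_U$ after the first $K$ is at least $\lambda_K+g/2$.

We use the following form of the theorem of Davis and Kahan (1970). If $M_1\succeq bI$ and $M_2\preceq aI$ are symmetric with $b>a$, then $\|Y\|\le\|M_1Y-YM_2\|/(b-a)$ for every matrix $Y$. Applied on the orthogonal complement of the columns of $\Phi_U$, it gives
$$\|(I-\Phi_U\Phi_U^T)J\Phi\|\le2\beta.$$
Hence $Y=\Phi_U^TJ\Phi$ satisfies $\|Y^TY-I\|\le\beta+4\beta^2\le2\beta$. Its orthogonal polar factor $O$ then satisfies $\|Y-O\|\le2\beta$, and so $\|\Phi_UO-J\Phi\|\le4\beta$.

Finally, (S4) gives $\|\bar AJ^T\|\le\sqrt2$. Since $\Phi=\bar A\Phi(I-\Lambda)^{-1}$, it also gives $\|\bar AJ^TJ\Phi-\bar A\Phi\|\le\varepsilon/\tau$. Therefore
$$\|\bar AJ^T\Phi_UO-\Phi(I-\Lambda)\|\le4\sqrt2\,\beta+\beta\le7\beta.\qquad∎$$
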